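\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\conv{\operatorname{conv}}
\def\cconv{\overline{\operatorname{conv}}}
\def\rec{\operatorname{rec}}
\def\aff{\operatorname{aff}}
\def\inte{\operatorname{int}}
\def\dist{\operatorname{dist}}
\def\Tr{\operatorname{Tr}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\exampleqed}{\hfill $\diamond$}

\title{The size of Lagrange multipliers beyond rationality}
\author{Claude}
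\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an integer program over a rational polyhedron, the best Lagrangian bound is attained whenever it is finite. Over an irrational polyhedron, the multipliers needed to come within $\delta$ of this bound can blow up arbitrarily fast, even when the conclusion of Geoffrion's theorem holds. We show that if the polyhedron has algebraic coefficients, then their size is at most a power of $1/\delta$ whose exponent depends only on the number $n$ of variables. When the polyhedron is pointed and the convexified program has a non-empty bounded set of optimal solutions, we determine the worst exponent exactly for every $n$: it is of order $3^{n/3}$, and the case $n=3$ already contains Roth's theorem. Without these assumptions, the worst exponent is $n^{(1-o(1))n}$.
\end{abstract}

\keywords{Lagrangian relaxation; Geoffrion's theorem; Error bounds; Subspace theorem}

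\maketitle

\section{Introduction}

\subsection{Lagrangian relaxation and the size of multipliers}
Lagrangian relaxation bounds the value of an integer program by putting prices on some of its constraints. This paper is about how large these prices have to be. We work with the program
\begin{equation}\label{eq:master}
\begin{array}{rl}
\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
& x\in X\, ,
\end{array}
\end{equation}
in which $A\in\R^{m\times n}$, $b\in\R^m$, and $c\in\R^n$ are arbitrary, and $X=P\cap\Z^n$ is the non-empty set of integer points of a polyhedron $P$. Its dual function and its best Lagrangian bound are
\[
\G(\lambda)\coloneqq\inf\{c\cdot x+\lambda\cdot(b-Ax)\colon x\in X\}
\qquad\text{and}\qquad
v^L\coloneqq\sup\{\G(\lambda)\colon\lambda\in\R^m_+\}\, .
\]
Let $\bar v^\star$ be the optimal value of the convexified program
\begin{equation}\label{eq:closed}
\begin{array}{rl}
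\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
& x\in\cconv(X)\, ,
\end{array}
\end{equation}
and let $v^\star$ be the value obtained with $\conv(X)$ in place of its closure $\cconv(X)$. Weak duality gives $v^L\leq\bar v^\star\leq v^\star$.

If $P$ is rational and \eqref{eq:master} is feasible, the three values coincide by Geoffrion's theorem~\cite{geoffrion}. Dey, Meunier, and Mor\'an~\cite{dmm} showed that irrational polyhedra can have $v^L<v^\star$ and even $v^L<\bar v^\star$, and they gave several conditions that restore equality. Their two open questions have since been answered in the negative by Pelleriti, Plato, Zimmer, and Pokutta~\cite{zero}.

These works are concerned with the value of the supremum $v^L$. We ask how it is approached. For rational $P$, the set $\conv(X)$ is a polyhedron~\cite{meyer}, so a finite $v^L$ is attained. The proofs of the sufficient conditions in~\cite{dmm} also yield optimal multipliers. In general there are none. When $v^L$ is finite, we therefore set
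\[
R(\delta)\coloneqq\inf\bigl\{\|\lambda\|_1\colon\lambda\in\R^m_+,\ \G(\lambda)\geq v^L-\delta\bigr\}
\qquad\text{and}\qquad
\kappa\coloneqq\limsup_{\delta\to0^+}\frac{\log(1+R(\delta))}{\log(1/\delta)}\, ,
\]
and we call $\kappa$ the {\em multiplier exponent} of~\eqref{eq:master}. Thus, precision $\delta$ can be reached with multipliers of norm $\delta^{-\kappa-o(1)}$, and no smaller exponent will do. We are not aware of earlier work on this quantity for irrational polyhedra.

A polyhedron or an affine function is {\em algebraic} if it can be described with real algebraic numbers. The polyhedra in the examples of~\cite{dmm} are of this kind. The paper provides the following.
\begin{itemize}
\item Examples with $v^L=\bar v^\star=v^\star$ in which $\kappa$ is infinite, and algebraic examples in which it is exponential or superexponential in $n$.
\item Upper bounds on $\kappa$ for all algebraic polyhedra, which depend on $n$ alone. They match the exponential examples exactly, and the superexponential ones up to a factor $n^{o(n)}$.
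\end{itemize}

\subsection{Three examples requiring large multipliers}\label{subsec:ex}
Let $\nu(x)\coloneqq\max\{0,\max_i(b-Ax)_i\}$ measure the violation of the dualized constraints, and for $\eps>0$ let
\[
v(\eps)\coloneqq\inf\{c\cdot x\colon x\in\conv(X),\ \nu(x)\leq\eps\}\, .
\]
If \eqref{eq:master} is feasible, then $v(\eps)\leq v^L$ (see Lemma~\ref{lem:mult}). Moreover, $\G(\lambda)\leq c\cdot x+\|\lambda\|_1\nu(x)$ for all $x\in\conv(X)$ and $\lambda\in\R^m_+$, and hence
\begin{equation}\label{eq:lower}
R(\delta)\geq\delta/\nu(x)\qquad\text{for every $x\in\conv(X)$ with $c\cdot x\leq v^L-2\delta$.}
\end{equation}

The first example is a variant of \cite[Example~1.2]{dmm}. One more dualized constraint closes the duality gap, but the multipliers then depend on the rational approximations of the slope.

\begin{example}\label{ex:roth}
Let $\alpha>0$ be irrational, let $P\coloneqq\{(x,y,z)\colon 0\leq y\leq\alpha x,\ 0\leq z\leq1,\ z\leq x\}$, and consider
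\[
\begin{array}{rl}
\text{minimize} & -z\\
\text{s.t.} & y-\alpha x\geq0\, ,\quad -x\geq-1\\
& (x,y,z)\in X\, .
\end{array}
\]
Put $\psi(T)\coloneqq\min\{\alpha q-\lfloor\alpha q\rfloor\colon q\in\Z,\ 1\leq q\leq T\}$, and let $0<\delta\leq1/2$. A point of $X$ with $z=1$ satisfies $x>1/\delta$ or $\alpha x-y\geq\psi(1/\delta)$. This gives $\G(1/\psi(1/\delta),\delta)=-\delta$. As the origin is feasible, $v^L=\bar v^\star=v^\star=0$.

Conversely, suppose that $\G(\lambda_1,\lambda_2)\geq-\delta$. Evaluating the Lagrangian at the origin gives $\lambda_2\leq\delta$. Evaluating it at $(q,\lfloor\alpha q\rfloor,1)$ then gives $\lambda_1(\alpha q-\lfloor\alpha q\rfloor)\geq1-\delta q$ for every integer $q\geq1$. Altogether,
\[
\frac{1}{2\psi(1/(2\delta))}\leq R(\delta)\leq\frac{1}{\psi(1/\delta)}+\delta\, .
\]
Since $\psi(T)$ tends to $0$, the bound $v^L$ is never attained. By taking $\alpha=\sum_i2^{-a_i}$ with a rapidly increasing sequence of integers $a_i$, we can make $R(\delta)$ exceed any prescribed function of $\delta$ along a sequence tending to $0$. In particular, $\kappa$ can be infinite. \exampleqed
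\end{example}

The other two examples use totally real number fields, which exist in every degree $d$. Given such a field, we identify its ring of integers with $\Z^d$ through an integral basis. Its embeddings become linearly independent algebraic linear forms $\sigma_1,\dots,\sigma_d$ on $\R^d$, whose sum is the trace $\Tr$. Call $z\in\Z^d$ {\em positive} if $z\neq0$ and $\sigma_i(z)\geq0$ for all $i$. The norm $\prod_i\sigma_i(z)$ is then a positive integer, so $\sigma_1(z)\Tr(z)^{d-1}\geq1$. By H\"older's inequality, positive elements $z^i$ and weights $t_i\geq0$ satisfy
\begin{equation}\label{eq:norm}
\Bigl(\sum_it_i\Bigr)^d\leq\Bigl(\sum_it_i\sigma_1(z^i)\Bigr)\Bigl(\sum_it_i\Tr(z^i)\Bigr)^{d-1}\, .
\end{equation}
By Dirichlet's unit theorem, the vectors $(\log\sigma_i(z))_i$, with $z$ the square of a unit, form a lattice of full rank in the hyperplane of vectors with sum zero. Hence, for $d\geq2$, there is a constant $\Gamma\geq1$ such that for every $u\in(0,1]$ some positive $z$ satisfies
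\begin{equation}\label{eq:unit}
\sigma_1(z)\leq u^{d-1}\qquad\text{and}\qquad 1/u\leq\Tr(z)\leq\Gamma/u\, .
\end{equation}

\begin{example}\label{ex:chain}
Write $n-1=d_1+\dots+d_s$ with integers $d_j\geq2$, and put $d_{s+1}\coloneqq1$ and $D\coloneqq d_1\cdots d_s$. Split $x\in\R^n$ into blocks $x_j\in\R^{d_j}$ for $1\leq j\leq s+1$, and equip block $j$ with a totally real field of degree $d_j$. Let $T_j(x)\coloneqq\Tr(x_1)+\dots+\Tr(x_j)$, with $T_0\coloneqq0$, and let
\[
P\coloneqq\{x\in\R^n\colon\sigma_i(x_j)\geq-1\text{ and }\sigma_i(x_j)\geq-T_{j-1}(x)\text{ for all }i,j\}\, .
\]
Consider
\[
\begin{array}{rl}
\text{minimize} & x_{s+1}\\
\text{s.t.} & \sigma_1(x_j)\leq0\quad(1\leq j\leq s)\, ,\qquad T_{s+1}(x)\leq1\\
& x\in X\, .
\end{array}
\]
The polyhedron $P$ is algebraic and pointed, the origin is feasible, and the linear relaxation has a bounded feasible region.

We first check that $v^L=0$. Say that a point of $X$ has type $j\leq s$ if block $j$ is its first non-zero block; this block is then positive. Write $x\in\conv(X)$ with $\nu(x)\leq\eps\leq1$ as a convex combination of points of $X$, and let $\tau_j$ be the total weight of the points of type $j$. Over these points, the weighted sum of the values of $\sigma_1$ on block $j$ is at most $\eps+\tau_1+\dots+\tau_{j-1}$. The weighted sum of the traces of block $j$ is at most $n+2$, because all the forms $\sigma_i$ are at least $-1$ on $P$. So \eqref{eq:norm} yields $\tau_j^{d_j}=O(\eps+\tau_1+\dots+\tau_{j-1})$, and all the $\tau_j$ tend to $0$ uniformly with $\eps$. Since $x_{s+1}\geq-\sum_j\tau_j$, we get $v(\eps)\to0$, and thus $v^L=\bar v^\star=v^\star=0$.

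Now let $0<u\leq1/n$. Define $u_s\coloneqq u$ and $u_{j-1}\coloneqq u_j^{d_j}$, so that $u_0=u^D$. Let $\beta\coloneqq1/(s\Gamma)$, with $\Gamma$ valid for the first $s$ fields. For $1\leq j\leq s$, let $p^j$ be the point whose block $j$ is a positive element satisfying \eqref{eq:unit} for $u_j$, whose block $j+1$ is the algebraic integer $-1$, and whose other blocks are zero. Then $p^j\in X$, and $x\coloneqq\sum_j\beta u_jp^j$ lies in $\conv(X)$, the remaining weight being on the origin. We have
\[
\sigma_1(x_1)\leq\beta u^D\, ,\qquad\sigma_1(x_j)\leq\beta u_j^{d_j}-\beta u_{j-1}=0\quad(2\leq j\leq s)\, ,\qquad T_{s+1}(x)\leq1\, ,
\]
and $x_{s+1}=-\beta u$. By \eqref{eq:lower}, $R(\beta u/2)\geq u^{1-D}/2$. Therefore $\kappa\geq D-1$. \exampleqed
\end{example}

In Example~\ref{ex:chain}, every link of the chain has its own number field. If the set of optimal solutions is allowed to be unbounded, one field can serve all the links.

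\begin{example}\label{ex:shared}
Fix $s\geq1$ and a totally real field of degree $d\geq2$. Let $q\coloneqq\lceil\log_2(s+1)\rceil$ and pick distinct words $y^0,\dots,y^s\in\{0,1\}^q$. Define $\Delta_{jl}(y)$ as $y_l$ if $y^j_l=0$, and as $1-y_l$ otherwise. Pick real algebraic numbers $\xi_0,\dots,\xi_s$ such that $1,\xi_0,\dots,\xi_s$ are linearly independent over $\Q$. The variables are $z\in\Z^d$, $y\in\Z^q$, and $a,a_0,\dots,a_s\in\Z$, so that $n=d+q+s+2$. With the abbreviation $w_j\coloneqq a_j-\xi_ja$, let $P$ be the pointed algebraic polyhedron defined by
\begin{gather*}
a\geq0\, ,\quad w_0\geq0\, ,\quad y\in[0,1]^q\, ,\quad\sigma_i(z)\geq0\ \ (1\leq i\leq d)\, ,\quad\sigma_1(z)\leq1\leq\Tr(z)\, ,\\
w_j\geq\Delta_{jl}(y)-1\ \ (1\leq l\leq q)\quad\text{and}\quad w_{j-1}\geq\sigma_1(z)-2\sum_{l=1}^q\Delta_{jl}(y)\qquad\text{for }1\leq j\leq s\, .
\end{gather*}
At a point of $X$, the element $z$ is positive, and the constraints on $w$ have the following meaning. If $y=y^j$ with $j\geq1$, then $w_{j-1}\geq\sigma_1(z)$, $w_j\geq-1$, and the other entries of $w$ are nonnegative. For any other $y$, all entries of $w$ are nonnegative. Consider
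\[
\begin{array}{rl}
\text{minimize} & w_s\\
\text{s.t.} & w_j\leq0\quad(0\leq j\leq s-1)\, ,\qquad\Tr(z)\leq d+1\\
& (z,y,a,a_0,\dots,a_s)\in X\, .
\end{array}
\]
The point $p^0$ with $z=1$, $y=y^0$, and all other variables zero is feasible, with value $0$.

In a convex combination of points of $X$ with violation at most $\eps\leq1$, let $\tau_j$ be the weight of the points with $y=y^j$ for $j\geq1$, and put $\tau_0\coloneqq0$. Inequality~\eqref{eq:norm} gives $\tau_j^d\leq(\eps+\tau_{j-1})(d+2)^{d-1}$, and the objective is at least $-\tau_s$. As before, $v^L=\bar v^\star=v^\star=0$.

Define $u_j$ and $\beta$ as in Example~\ref{ex:chain}, with all $d_j$ equal to $d$ and with $D\coloneqq d^s$. For $1\leq j\leq s$, let $z^j$ be a positive element satisfying \eqref{eq:unit} for $u_j$. By Kronecker's theorem, the vectors $w$ given by integers $a\geq0$ and $a_0,\dots,a_s$ are dense in $\R^{s+1}$. So $X$ contains points $p^j$ with $z=z^j$, $y=y^j$, and $w$ arbitrarily close to $\sigma_1(z^j)e_{j-1}-e_j$, where $e_0,\dots,e_s$ are the unit vectors. Put weight $\beta u_j$ on $p^j$ and the remaining weight on $p^0$. This gives a point of $\conv(X)$ with violation at most $2\beta u^D$ and objective at most $-\beta u/2$. By \eqref{eq:lower}, $\kappa\geq d^s-1$.

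For large $n$, we may take $s=n-\lceil n/\log n\rceil$ and $d=n-s-q-2$. Then $d\sim n/\log n$, and $\kappa\geq n^{(1-o(1))n}$. \exampleqed
\end{example}

\subsection{Sharp bounds for algebraic polyhedra}
Let $g(k)$ be the largest product of positive integers with sum $k$, with the convention $g(-1)=g(0)=1$. It is classical that, for $k\geq2$, it equals $3^{k/3}$, $4\cdot3^{(k-4)/3}$, or $2\cdot3^{(k-2)/3}$ according as $k\equiv0$, $1$, or $2\pmod 3$. The first theorem says that Example~\ref{ex:chain}, with the best choice of degrees, is the worst case of its kind.

\begin{theorem}\label{thm:bounded}
Suppose that $P$ is algebraic and pointed. If the set of optimal solutions of~\eqref{eq:closed} is non-empty and bounded, then $v^L=\bar v^\star$ and
\[
\kappa\leq g(n-1)-1\, .
\]
For every $n\geq3$, there is such a program with $\kappa=g(n-1)-1$.
\end{theorem}

The equality $v^L=\bar v^\star$ is standard under this compactness assumption; the new part is the exponent. For $n=3,\dots,8$, the worst exponents are $1,2,3,5,8,11$. They do not depend on the number of constraints, nor on the degrees and heights of the coefficients of $P$. The data $A$, $b$, and $c$ may be transcendental.

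A deep arithmetic input is unavoidable. Applied to Example~\ref{ex:roth} with $\alpha$ algebraic, the bound $\kappa\leq1$ says that, for every $\eta>0$, only finitely many fractions satisfy $0<\alpha-p/q<q^{-2-\eta}$. Together with the same statement for $\lceil\alpha\rceil-\alpha$, this is Roth's theorem~\cite{roth}.

The second theorem covers every algebraic instance for which $\kappa$ is defined, including those with $v^L<\bar v^\star$.

\begin{theorem}\label{thm:general}
Suppose that $P$ is algebraic. If $v^L$ is finite, then $\kappa\leq n!-1$. There are such programs with $\kappa\geq n^{(1-o(1))n}$, even with $P$ pointed and $v^L=\bar v^\star=v^\star$.
\end{theorem}

The third theorem is the geometric statement behind Theorem~\ref{thm:bounded}. It replaces Hoffman's error bound~\cite{hoffman} for the integer hull of an irrational polyhedron.

\begin{theorem}\label{thm:error}
Suppose that $P$ is algebraic and pointed. Let $Q$ be any polyhedron meeting $\cconv(X)$, let $M>0$, and let $D>g(n-1)$. Then there is $\gamma>0$ such that
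\[
\dist\bigl(x,\cconv(X)\cap Q\bigr)\leq\gamma\dist(x,Q)^{1/D}\qquad\text{for all $x\in\cconv(X)$ with $\|x\|\leq M$.}
\]
For every $n\geq3$, this statement fails if $0<D<g(n-1)$.
\end{theorem}

The proofs use facial reduction, which is due to Borwein and Wolkowicz~\cite{bw}. Deriving a H\"older error bound by multiplying the losses of successive reductions is an idea of Sturm~\cite{sturm} for semidefinite systems. It was developed for other cones by Louren\c{c}o~\cite{lourenco}, and for power cones by Lin, Lindstrom, Louren\c{c}o, and Pong~\cite{power}. The chains in Examples~\ref{ex:chain} and~\ref{ex:shared} are modeled on Sturm's worst-case example. Those works rely on explicit descriptions of the cones, which are not available for integer hulls. We show instead that every valid inequality for $X$ is comparable to an algebraic one. Schmidt's subspace theorem then bounds the loss of a reduction. In the setting of Theorem~\ref{thm:error}, this loss is essentially at most the number of dimensions that the integer points lose, which is where the function $g$ comes from.

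\section{Proofs}

\subsection{Preliminary results}
Norms without a subscript are Euclidean, $\rec(P)$ is the recession cone of $P$, and the dimension of a set is that of its affine hull. Polyhedral theory is valid over any ordered field. Hence faces, recession cones, images under integer matrices, sums, and closed convex hulls of finite unions of algebraic polyhedra are algebraic polyhedra. We use four classical theorems.

\begin{itemize}
\item {\em Hoffman's bound}~\cite{hoffman}. For every real matrix $B$ there is $\gamma>0$ such that $\dist(x,\{y\colon By\geq f\})\leq\gamma\|(f-Bx)_+\|$ for all $x$ and all $f$ for which $By\geq f$ is feasible.
\item {\em Flatness} (see \cite{bccz} for unbounded sets). Let $k\geq1$. If the interior of a convex subset of $\R^k$ is non-empty and contains no integer point, then some non-zero linear form with integer coefficients is bounded on this subset.
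\item {\em Kronecker's theorem}~\cite{cassels}. If $V$ is the smallest rational linear subspace containing $w\in\R^k$, then $\Z^k-\{tw\colon t\geq t_0\}$ is dense in $\Z^k+V$ for every $t_0$.
\item {\em Schmidt's subspace theorem}~\cite{schmidt}. Let $\ell_0,\dots,\ell_k$ be linearly independent algebraic linear forms on $\R^{k+1}$, and let $\eta>0$. The non-zero $y\in\Z^{k+1}$ with $|\ell_0(y)\cdots\ell_k(y)|<\|y\|^{-\eta}$ lie in finitely many proper linear subspaces of $\Q^{k+1}$.
\end{itemize}

The first lemma is standard convex duality.

\begin{lemma}\label{lem:mult}
Suppose that $\inf\{\nu(x)\colon x\in\conv(X)\}=0$. Then $v(\eps)\leq v^L$ for all $\eps>0$. If, moreover, there are real numbers $v\geq v^L$, $\gamma>0$, and $D\geq1$ with $v(\eps)\geq v-\gamma\eps^{1/D}$ for all small $\eps>0$, then $v^L=v$ and $\kappa\leq D-1$.
\end{lemma}

\begin{proof}
The constraints $Ax\geq b-\eps\mathbf 1$ hold strictly at some point of $\conv(X)$. If $v(\eps)>-\infty$, then Slater's theorem \cite[Theorem~28.2]{rock} provides $\lambda\in\R^m_+$ with
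\[
\G(\lambda)-\eps\|\lambda\|_1=v(\eps)\, .
\]
This proves the first assertion. Under the additional hypothesis, letting $\eps\to0$ gives $v^L=v$. With $\delta=\gamma\eps^{1/D}$, the same $\lambda$ satisfies $\G(\lambda)\geq v^L-\delta$ and $\eps\|\lambda\|_1\leq\delta$. Hence $R(\delta)\leq\gamma^D\delta^{1-D}$ for all small $\delta$.
\end{proof}

The subspace theorem is used only through the next lemma, whose first part is well known.

\begin{lemma}\label{lem:dioph}
Let $k\geq1$, let $f$ be an algebraic affine function on $\R^k$, and let $\eta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{d1} There is $\gamma>0$ such that $\gamma|f(z)|\geq(1+\|z\|)^{1-k-\eta}$ for all $z\in\Z^k$ with $f(z)\neq0$.
\item\label{d2} Let $\rho>0$, and let $\ell$ be an algebraic linear form such that $\ell$ and the linear part of $f$ are linearly independent. There is $\gamma>0$ such that $\gamma|f(z)|\geq(1+\|z\|)^{2-k-\eta}$ for all $z\in\Z^k$ with $f(z)\neq0$ and $|\ell(z)|\leq\rho$.
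\end{enumerate}
\end{lemma}

\begin{proof}
We prove \ref{d1} by induction on $k$. It is clear if $k=1$ or if $f$ is constant. Otherwise, consider the following forms in $(z_0,z)\in\R^{k+1}$: the coordinate $z_0$, the homogenization of $f$, and $k-1$ coordinates of $z$ that complete them to a basis. If $|f(z)|<(1+\|z\|)^{1-k-\eta}$, then their product at $(1,z)$ is smaller than $\|(1,z)\|^{-\eta}$ in absolute value. By the subspace theorem, the integer points $z$ with this property lie in finitely many rational affine hyperplanes. We parametrize the integer points of each hyperplane by $\Z^{k-1}$, which changes $1+\|z\|$ by a bounded factor, and apply the induction hypothesis.

For \ref{d2}, we may assume that $\rho$ is an integer. Take the forms $z_0$, the homogenization of $f$, the form $\ell/\rho$, and $k-2$ coordinates that complete them to a basis. In the same way, the integer points with $|\ell(z)|\leq\rho$ and $|f(z)|<(1+\|z\|)^{2-k-\eta}$ lie in finitely many rational affine hyperplanes. On each of them we apply \ref{d1} in dimension $k-1$.
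\end{proof}

\subsection{Decomposition into cells}
In this subsection and the next, $P$ stands for any algebraic polyhedron in $\R^n$. For $U\in\Z^{k\times n}$, set
\[
Z(P,U)\coloneqq\{x\in P\colon Ux\in\Z^k\cap\inte(UP)\}\, .
\]
If this set is non-empty, we call it a {\em cell} of {\em rank} $k$. In that case $k\leq\dim P$. We allow $k=0$, and then the cell is $P$. Multiplying $U$ on the left by a unimodular matrix does not change the cell.

\begin{lemma}\label{lem:decomp}
Let $U\in\Z^{k\times n}$, and let $\Omega\subseteq\R^k$ be described by finitely many algebraic linear inequalities, strict or not. Then $\{x\in P\colon Ux\in\Z^k\cap\Omega\}$ is a finite, possibly empty, union of cells $Z(P',U')$ of rank at most $k$, with $P'\subseteq P$ and $\ker U\subseteq\ker U'$. If $\Omega$ has empty interior, all the ranks can be taken smaller than $k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Intersecting $\Omega$ with $UP$, we may assume that $\Omega\subseteq UP$. If $\inte(\Omega)$ is non-empty, the points of our set with $Ux\in\inte(\Omega)$ form the set $Z(P\cap U^{-1}(\overline\Omega),U)$.

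The set $\Omega\setminus\inte(\Omega)$ is covered by finitely many hyperplanes, so its integer points are covered by finitely many rational hyperplanes, each containing an integer point. Consider one of them. After a unimodular change of coordinates in $\R^k$, its equation is $y_k=\beta$ with $\beta\in\Z$. Add the equation $(Ux)_k=\beta$ to $P$, delete the last row of $U$, restrict $\Omega$ to the hyperplane, and apply the induction hypothesis.
\end{proof}

In particular, $X$ is a finite union of cells. The next lemma is the reason why no arithmetic assumption is needed on $A$, $b$, and $c$.

\begin{lemma}\label{lem:algebraic}
Let $Z$ be a non-empty finite union of cells, and let $h$ be a real affine function that is nonnegative on $Z$. Then there is an algebraic affine function $h'$ with $h/2\leq h'\leq h$ on $Z$.
\end{lemma}

\begin{proof}
We claim that $Z$ is covered by finitely many algebraic polyhedra on which $h$ is nonnegative. It suffices to treat one cell $Z(P,U)$, and we use induction on its rank $k$. If $h\geq0$ on $P$, which is the case when $k=0$, there is nothing to prove. Otherwise, $P^-\coloneqq\{x\in P\colon h(x)<0\}$ has the same affine hull as $P$, so $UP^-$ has non-empty interior. An integer point in this interior would give a point of the cell with $h<0$. By flatness, there are a non-zero $u\in\Z^k$ and a positive integer $\beta$ such that $|u\cdot Ux|<\beta$ on $P^-$. Thus $h$ is nonnegative on the two algebraic polyhedra $\{x\in P\colon\pm u\cdot Ux\geq\beta\}$. On the rest of the cell, $u\cdot Ux$ takes finitely many values. By Lemma~\ref{lem:decomp}, this rest is a finite union of cells of smaller rank, and the claim follows.

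The closed convex hull of the covering polyhedra is an algebraic polyhedron $\{x\colon f_i(x)\geq0\text{ for all }i\}$ on which $h$ is nonnegative. By Farkas's lemma, $h=\mu_0+\sum_i\mu_if_i$ with nonnegative coefficients. We obtain $h'$ by replacing each coefficient $\mu_i$, including $\mu_0$, with a rational number in $[\mu_i/2,\mu_i]$.
\end{proof}

Given a linear subspace $L\subseteq\R^n$, not necessarily algebraic, we say that a set is {\em $L$-tame} if it is a finite union of cells $Z(P,U)$ with $\rec(P)\cap L\subseteq\ker U$. Every finite union of cells is $\{0\}$-tame. By Lemma~\ref{lem:decomp}, the intersection of an $L$-tame set with an algebraic affine subspace $H$ is $L$-tame, with cells of rank at most $\dim H$.

The following lemma rests on the approximation of half-lines by lattice points, as used in~\cite{bccz,dm}.

\begin{lemma}\label{lem:kron}
Let $Z=Z(P,U)$ be a cell and let $L$ be a linear subspace.
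\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{k1} The cone $\rec(P)$ is contained in the recession cone of $\cconv(Z)$.
\item\label{k2} There is an $L$-tame set $Z'$ with $Z\subseteq Z'\subseteq P\cap\overline{Z+L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be the rank, let $r\in\rec(P)$, and let $V$ be the smallest rational subspace containing $Ur$. Consider a point $x$ such that
\begin{equation}\label{eq:relaxed}
x\in P\qquad\text{and}\qquad Ux\in(\Z^k+V)\cap\inte(UP)\, .
\end{equation}
By Kronecker's theorem, there are pairs $(t,e)$ with $t$ arbitrarily large and $e\in\R^k$ arbitrarily small such that $Ux+e+tUr\in\Z^k$. For small $e$ we have $Ux+e\in\inte(UP)$, and Hoffman's bound gives $x'\in P$ with $Ux'=Ux+e$ and $\|x'-x\|=O(\|e\|)$. Then $x'+tr\in Z$. So there are $z^i\in Z$ and $t_i\to\infty$ with $z^i-t_ir\to x$. Taking any $x\in Z$, we get $z^i/t_i\to r$, which proves~\ref{k1}.

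We prove \ref{k2} by induction on $k$. If $\rec(P)\cap L\subseteq\ker U$, take $Z'=Z$. Otherwise, choose $r\in\rec(P)\cap L$ with $Ur\neq0$. By the above, every $x$ satisfying \eqref{eq:relaxed} lies in $\overline{Z+L}$. After a unimodular change of coordinates, $V=\{0\}^{k'}\times\R^{k-k'}$ with $k'<k$. Let $U'$ consist of the first $k'$ rows of $U$. The projection onto the first $k'$ coordinates maps $\inte(UP)$ onto $\inte(U'P)$. Hence $Z\subseteq Z(P,U')$. It also follows that, for every $y\in Z(P,U')$, there is $y^\circ\in P$ with $U'y^\circ=U'y$ and $Uy^\circ\in\inte(UP)$. The points $(1-\tau)y+\tau y^\circ$ with $0<\tau\leq1$ satisfy \eqref{eq:relaxed}, so $y\in\overline{Z+L}$. We conclude by applying the induction hypothesis to $Z(P,U')$.
\end{proof}

\subsection{An error bound by facial reduction}
Throughout this subsection, $K\subseteq\R^n$ is a polyhedral cone with lineality space $L$, and $\pi$ is the orthogonal projection onto $L^\perp$. We call a pair $(Z,K)$ {\em admissible} if $Z$ is non-empty, $L$-tame, and within bounded distance of $K$, that is, $\sup_{z\in Z}\dist(z,K)<\infty$. We call it {\em pure} if, in addition, $Z\subseteq\Z^n$ and $K$ is pointed and algebraic.

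The next lemma says that a point of $Z$ at which a valid inequality is nearly tight is either easy to repair or far away.

\begin{lemma}\label{lem:alt}
Let $(Z,K)$ be admissible, with $k\coloneqq\dim Z$. Let $h$ be a real affine function that is nonnegative on $Z$, and let $Z_0\coloneqq\{z\in Z\colon h(z)=0\}$. Let $d\geq1$ be a real number for which one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{a1} $d>k$;
\item\label{a2} the pair is pure, $\varnothing\neq Z_0\neq Z$, and $d>k-\dim Z_0$;
\item\label{a3} the pair is pure, $Z_0$ is a single point, $k\geq2$, and $d>k-1$.
\end{enumerate}
Then there is $\gamma>0$ such that every $z\in Z$ has at least one of the following properties:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item\label{near} some point of $Z_0+K$ is at distance at most $\gamma h(z)$ from $z$;
\item\label{far} $(1+\|\pi z\|)^{1-d}\leq\gamma h(z)$.
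\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:algebraic}, we may assume that $h$ is algebraic.

{\em Case \ref{a1}.} The set $Z$ is a union of algebraic polyhedra, namely the fibers $\{x\in P\colon Ux=y\}$ of its cells. So $\aff(Z)$ is algebraic, and by intersecting with it we may assume that all cells have rank at most $k$. It suffices to treat the points $z$ of one cell $Z(P,U)$. Let $F\coloneqq\{x\in P\colon h(x)\leq0\}$. If $F$ is empty, then $h$ has a positive minimum on $P$, and \ref{far} holds. Suppose that $F$ is non-empty.

If $Uz\in UF$, then Hoffman's bound for the system $x\in F$, $Ux=Uz$ gives a solution $x$ with $\|x-z\|=O(h(z))$. This point lies in the cell, so $h(x)=0$, and \ref{near} holds.

If $Uz\notin UF$, then $f(Uz)>0$ for one of the finitely many algebraic inequalities $f\leq0$ that describe $UF$. By Lemma~\ref{lem:dioph}\ref{d1} and Hoffman's bound,
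\[
(1+\|Uz\|)^{1-d}=O(f(Uz))=O(\dist(z,F))=O(h(z))\, .
\]
The point $z$ violates the inequalities of $\rec(P)$ by a bounded amount. By Hoffman's bound again, it is within $O(1+\|\pi z\|)$ of $\rec(P)\cap L\subseteq\ker U$. Thus $\|Uz\|=O(1+\|\pi z\|)$, and \ref{far} holds.

{\em Case \ref{a2}.} Here $\pi$ is the identity. Fix $z^0\in Z_0$, and extend a basis of the lattice $(\aff(Z_0)-z^0)\cap\Z^n$ to a basis of $(\aff(Z)-z^0)\cap\Z^n$. In the resulting coordinates on $\aff(Z)$, with origin $z^0$, the function $h$ is an algebraic linear form in only $k-\dim Z_0$ variables. Lemma~\ref{lem:dioph}\ref{d1} gives \ref{far} for $z\notin Z_0$, and \ref{near} is trivial for $z\in Z_0$.

{\em Case \ref{a3}.} We use the same coordinates, in which $h$ is a non-zero linear form. Write $K=\{r\colon m_i\cdot r\geq0\text{ for all }i\}$ with algebraic $m_i$. The functions $\ell_i(z)\coloneqq m_i\cdot(z-z^0)$ are algebraic linear forms in these coordinates. They are bounded below on $Z$, because $Z$ is within bounded distance of $K$.

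Suppose that $\ell_i(z)<0$ for some $\ell_i$ that is not a multiple of $h$. Then $|\ell_i(z)|$ is bounded by a constant, and $h(z)\neq0$ since $z\neq z^0$. So Lemma~\ref{lem:dioph}\ref{d2} gives~\ref{far}. Otherwise, $z$ violates each inequality of $z^0+K$ by $O(h(z))$, and Hoffman's bound gives~\ref{near}.
\end{proof}

\begin{proposition}\label{prop:error}
Let $(Z,K)$ be admissible, with $k\coloneqq\dim Z$, and let $C\coloneqq\conv(Z)+K$. Suppose that $D>k!$, or that the pair is pure and $D>g(k-1)$. Then, for every non-empty polyhedron $Q$ and every $M>0$, there are $\gamma,\eps_0>0$ with the following property. If $0<\eps\leq\eps_0$, then every $x\in C$ with $\|x\|\leq M$ and $\dist(x,Q)\leq\eps$ is at distance at most $\gamma\eps^{1/D}$ from some point of $C\cap Q$.
\end{proposition}

\begin{proof}
We use induction on $k+\dim K$. Let $x$ be as in the statement, with $\eps$ small. The implied constants below do not depend on $x$ or $\eps$.

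Suppose first that $Q$ contains a point $x^\circ$ of the relative interior of $C$. Hoffman's bound gives $y\in Q\cap\aff(C)$ with $\|y-x\|=O(\eps)$. If $\tau$ is a large enough constant multiple of $\eps$, then $x^\circ+\frac{1-\tau}{\tau}(y-x)$ lies in $C$. The point
\[
(1-\tau)y+\tau x^\circ=(1-\tau)x+\tau\Bigl(x^\circ+\frac{1-\tau}{\tau}(y-x)\Bigr)
\]
then lies in $C\cap Q$, at distance $O(\eps)$ from $x$, and we are done.

Otherwise, by the polyhedral separation theorem \cite[Theorem~20.2]{rock}, there is an affine function $h$ that is nonpositive on $Q$, nonnegative on $C$, and not identically zero on $C$. Its linear part $\ell$ is nonnegative on $K$, and $h(x)=O(\eps)$. Let
\[
Z_0\coloneqq\{z\in Z\colon h(z)=0\}\, ,\qquad K_0\coloneqq K\cap\ker\ell\, ,\qquad C_0\coloneqq\conv(Z_0)+K_0\, .
\]
Let $d\geq1$ be a number for which the conclusion of Lemma~\ref{lem:alt} holds; it is specified at the end.

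Write $x=\sum_jt_jz^j+r$, where the sum is a convex combination of points of $Z$ and $r\in K$. Then $\sum_jt_jh(z^j)\leq h(x)=O(\eps)$. Put $\rho_j\coloneqq1+\|\pi z^j\|$. Since $\pi K$ is a pointed polyhedral cone, there is a linear form $\varphi$ with $\varphi(y)\geq\|\pi y\|$ for all $y\in K$. Since $Z$ is within bounded distance of $K$, we have $\rho_j\leq\varphi(z^j)+O(1)$, and thus $\sum_jt_j\rho_j\leq\varphi(x)+O(1)=O(1)$. Let $J$ be the set of indices $j$ for which $z^j$ satisfies~\ref{far}. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{j\in J}t_j\leq\Bigl(\sum_{j\in J}t_j\rho_j^{1-d}\Bigr)^{1/d}\Bigl(\sum_{j}t_j\rho_j\Bigr)^{1-1/d}=O(\eps^{1/d})\, .
\end{equation}
If $Z_0$ is empty, the left-hand side equals $1$. In that case no such $x$ exists for small $\eps$, and there is nothing to prove.

Suppose that $Z_0$ is non-empty. We replace each $z^j$ with a point of $Z_0+K$. For $j\notin J$, property~\ref{near} allows us to do so with a move of length $O(h(z^j))$. For $j\in J$, a move of length $O(1)$ suffices, because $Z$ is within bounded distance of any fixed translate of $K$. By \eqref{eq:holder}, we obtain a point $y+r'$ at distance $O(\eps^{1/d})$ from $x$, with $y\in\conv(Z_0)$ and $r'\in K$. We have $\ell(r')=h(y+r')=O(\eps^{1/d})$, so $r'$ is within $O(\eps^{1/d})$ of $K_0$ by Hoffman's bound. Hence there is $x'\in C_0$ with $\|x'-x\|=O(\eps^{1/d})$. In particular, $\|x'\|\leq M+1$ and $\dist(x',Q)=O(\eps^{1/d})$.

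The pair $(Z_0,K_0)$ is admissible. Indeed, $K_0$ is a face of $K$, so its lineality space is $L$. By Lemma~\ref{lem:algebraic}, $Z_0$ is the intersection of $Z$ with an algebraic affine subspace, so it is $L$-tame. It is within bounded distance of $K_0$ by Hoffman's bound, since $\ell$ is constant on it. The pair is pure if $(Z,K)$ is. Finally, with $k_0\coloneqq\dim Z_0$, we have $k_0+\dim K_0<k+\dim K$, because $h$ does not vanish identically on $C$. For any exponent $D_0$ allowed by the induction hypothesis, we get a point of $C_0\cap Q\subseteq C\cap Q$ at distance $O(\eps^{1/(dD_0)})$ from $x$.

It remains to choose $d$ and $D_0$ with $dD_0\leq D$. If $Z_0=Z$, then \ref{near} always holds, and we take $d=1$ and $D_0=D$. Otherwise $k_0<k$, and we take $d$ and $D_0$ close enough to their lower bounds, as follows.
\begin{itemize}
\item If $D>k!$, we use case~\ref{a1} of Lemma~\ref{lem:alt} and the inequality $k\cdot k_0!\leq k!$. This includes the pure pairs with $k=1$.
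\item If the pair is pure and $k_0\geq1$, we use case~\ref{a2} and the inequality $(k-k_0)\,g(k_0-1)\leq g(k-1)$.
\item If the pair is pure, $k_0=0$, and $k\geq2$, we use case~\ref{a3} and the inequality $(k-1)\,g(-1)\leq g(k-1)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:error}}
We return to the set $X=P\cap\Z^n$ of~\eqref{eq:master}. By Lemma~\ref{lem:decomp}, it is a finite union of cells $Z(P_j,U_j)$ with $P_j\subseteq P$. Let
\[
K_X\coloneqq\sum_j\rec(P_j)\, .
\]
This is an algebraic polyhedral cone contained in $\rec(P)$, and every $P_j$ is within bounded distance of it. By Lemma~\ref{lem:kron}\ref{k1}, it is contained in the recession cone of $\cconv(X)$.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Since $P$ is pointed, the pair $(X,K_X)$ is pure. The set $C=\conv(X)+K_X$ is a dense subset of $\cconv(X)$. As $g$ is nondecreasing, Proposition~\ref{prop:error} applies; we use it with $M+1$ in place of $M$. Let $x\in\cconv(X)$ with $\|x\|\leq M$. If $\dist(x,Q)<\eps\leq\eps_0$, then approximating $x$ by points of $C$ gives $\dist(x,\cconv(X)\cap Q)\leq\gamma\eps^{1/D}$, and we let $\eps$ decrease to $\dist(x,Q)$. The points with $\dist(x,Q)\geq\eps_0$ are handled by increasing $\gamma$, since $\cconv(X)\cap Q$ is non-empty.

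For the last assertion, take Example~\ref{ex:chain} with $d_1\cdots d_s=g(n-1)$, and let $Q$ be defined by its dualized constraints. The points $x$ constructed there stay bounded as $u\to0$. They satisfy $\dist(x,Q)=O(u^{g(n-1)})$ by Hoffman's bound. Their last coordinate is $-\beta u$, whereas this coordinate is nonnegative on $\cconv(X)\cap Q$ because $\bar v^\star=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $D>g(n-1)$ and $Q\coloneqq\{x\colon Ax\geq b\}$. The closed convex set $\{x\in\cconv(X)\colon\nu(x)\leq1,\ c\cdot x\leq\bar v^\star\}$ has the same recession cone as the set of optimal solutions of~\eqref{eq:closed}, so it is bounded. By Hoffman's bound and Theorem~\ref{thm:error}, each of its points $x$ is within $O(\nu(x)^{1/D})$ of a feasible solution of~\eqref{eq:closed}. Hence $v(\eps)\geq\bar v^\star-O(\eps^{1/D})$. Since \eqref{eq:closed} is feasible, Lemma~\ref{lem:mult} applies and gives $v^L=\bar v^\star$ and $\kappa\leq D-1$. We then let $D$ decrease to $g(n-1)$. Equality holds in Example~\ref{ex:chain} with $d_1\cdots d_s=g(n-1)$.
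\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Nearly optimal points can now escape to infinity. We bring them back by enlarging $X$ in a way that does not change the dual function.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The lower bound is Example~\ref{ex:shared}. For the upper bound, let $D>n!$ and fix $\lambda^0\in\R^m_+$ with $\G(\lambda^0)$ finite.

The infimum of $\nu$ on $\conv(X)$ is zero. Otherwise, separating $\{b-Ax\colon x\in\conv(X)\}$ from the nonpositive orthant would give $\mu\in\R^m_+$ with $\inf_{x\in X}\mu\cdot(b-Ax)>0$, and $\G(\lambda^0+t\mu)$ would tend to $+\infty$ with $t$. Since a piecewise linear convex function attains its finite infimum on $\R^n$, the polyhedron $Q\coloneqq\{x\colon Ax\geq b\}$ is non-empty.

Let
\[
N\coloneqq\{r\colon Ar\leq0,\ c\cdot r\geq0\}\, ,\qquad S\coloneqq\cconv(X+N)\, ,\qquad K\coloneqq K_X+N\, ,
\]
so that $S+K=S$. For every $\lambda\in\R^m_+$, the function $c\cdot x+\lambda\cdot(b-Ax)$ is nondecreasing along the directions of $N$, so it is at least $\G(\lambda)$ on $S$. Consequently,
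\begin{equation}\label{eq:weak}
c\cdot x\geq v^L\qquad\text{for all }x\in S\cap Q\, .
\end{equation}
Let $L$ be the lineality space of $K$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Applying Lemma~\ref{lem:kron}\ref{k2} to each cell of $X$, we get an $L$-tame set $Z\subseteq\bigcup_jP_j$ with $X\subseteq Z\subseteq\overline{X+L}\subseteq S$. The pair $(Z,K)$ is admissible, and $C\coloneqq\conv(Z)+K$ satisfies $\conv(X)\subseteq C\subseteq S$.

Consider $x\in\conv(X)$ with $\nu(x)\leq\eps\leq1$ and $c\cdot x\leq v^L$. Below, ``bounded'' means bounded independently of $x$ and $\eps$. The point $x$ violates the inequalities of $K$ and those of $-N$ by a bounded amount. By Hoffman's bound, it is within bounded distance of $K\cap(-N)\subseteq L$, so $\pi x$ is bounded. The value $c\cdot x$ is bounded as well, since $c\cdot x\geq\G(\lambda^0)-\|\lambda^0\|_1$. The system
\[
\pi y=\pi x\, ,\qquad Ay\geq b-\eps\mathbf 1\, ,\qquad c\cdot y\leq c\cdot x
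\]
therefore has a fixed matrix and a bounded right-hand side, and $y=x$ is a solution. Hoffman's bound, applied at the origin, provides a bounded solution $y$. It lies in $x+L\subseteq C$ and satisfies $\dist(y,Q)=O(\eps)$.

For small $\eps$, Proposition~\ref{prop:error} gives $y'\in C\cap Q$ with $\|y'-y\|=O(\eps^{1/D})$. By \eqref{eq:weak},
\[
c\cdot x\geq c\cdot y\geq c\cdot y'-O(\eps^{1/D})\geq v^L-O(\eps^{1/D})\, .
\]
Thus $v(\eps)\geq v^L-O(\eps^{1/D})$, and Lemma~\ref{lem:mult} gives $\kappa\leq D-1$. We conclude by letting $D$ decrease to $n!$.
\end{proof}

\section{Concluding remarks}

For algebraic polyhedra, the equality in Geoffrion's theorem can fail, and so can the existence of optimal multipliers. A polynomial bound on nearly optimal multipliers always survives. Its exponent is explicit, but the constants obtained here are not effective, because they come from the subspace theorem.

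Theorem~\ref{thm:general} extends with the same proof to the mixed-integer sets $P\cap(\Z^k\times\R^{n-k})$, which are finite unions of cells by Lemma~\ref{lem:decomp}. Theorem~\ref{thm:bounded} does not extend. Indeed, in Example~\ref{ex:shared} one can drop $a,a_0,\dots,a_s$ and treat $w_0,\dots,w_s$ as continuous variables. The set of optimal solutions of~\eqref{eq:closed} becomes bounded, while the estimate $\kappa\geq d^s-1$ is unchanged. Under the assumptions of Theorem~\ref{thm:bounded}, continuous variables thus raise the worst exponent from $\Theta(3^{n/3})$ to $n^{(1-o(1))n}$.

Two questions remain open. The first is the exact worst exponent in Theorem~\ref{thm:general}, which we have determined only up to a factor $n^{o(n)}$. The second concerns individual programs: if $P$ is algebraic and $v^L$ is finite, is $\kappa$ always a rational number, and is the upper limit in its definition always a limit? The analogous statements hold when $\conv(X)$ is semialgebraic, but the integer hulls considered here can have infinitely many isolated extreme points.

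\end{document}
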